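# The Private Max $K$-Armed Bandit: The Exact Price of Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Max $K$-Armed Bandit problem when every arm is a differentially private mechanism and the returned item must be private as well. Known selection methods keep the privacy loss within a constant factor of that of one sample, but they sample the arms almost uniformly. We determine what adaptive sampling costs. Let $G$ be the known lower bound on the tail functions, and let $\Theta_k$ be the truncated gap of arm $k$. If the privacy loss may grow by a factor $c$, the sample complexity at fixed confidence is
$$\sum_k G(\epsilon)^{-(1-b)}\,G(\Theta_k)^{-b},\qquad b=\min\{1,\ c/2-1\},$$
up to logarithmic factors and an arbitrarily small change in $c$. Thus ignoring the identity of the arms is optimal at $c=2$, and $c=4$ is the exact threshold for attaining the non-private multi-armed bound. We also give an algorithm that knows nothing about the tails and attains that bound, up to polylogarithmic factors, with $c=O(\log\log K)$.

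## 1 Introduction

In the Max $K$-Armed Bandit problem an agent draws items from $K$ random sources and keeps only one of them, whose reward should be nearly as large as possible. The problem was introduced in [4] and studied for specific families of distributions in [15, 2]. David and Shimkin [6] gave it a PAC formulation, in which a sample from any arm falls within $x$ of that arm's maximum with probability at least $G(x)$, for a known function $G$. They compared two approaches. The *unified-arm* approach draws every sample from a random arm, and the *multi-armed* approach follows upper confidence bounds on the maxima. Up to logarithmic factors, their sample complexities at accuracy $\epsilon$ are
$$H_0=\frac{K}{G(\epsilon)}\qquad\text{and}\qquad H_1=\sum_k\frac1{G(\Theta_k)},$$
where $\Theta_k\ge\epsilon$ is the truncated gap between arm $k$ and the best arm. The second quantity can be smaller than the first by a factor of order $K$.

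A natural use of this model is algorithm selection [1]. An arm is a family of learning algorithms, an item is a trained model, and its reward is a validation score. When the training data are sensitive, each run is made $\rho$-differentially private [7], and one wants the selected model to be $c\rho$-differentially private for a small constant $c$, however many runs were made. We call $c$ the *privacy factor*.

Liu and Talwar [13] showed that the unified-arm approach, with a random number of samples, has privacy factor 3. They also showed that the factor can be brought close to 2, and that 2 cannot be improved for useful selection. Simpler algorithms with factor $2+\gamma$ appear in [14, 5], and the related testing problem is studied in [3]. Liu and Talwar asked whether adaptive search can be made private too. Wang et al. [16] allow adaptive sampling probabilities whose ratios are bounded by $\omega$, at a privacy cost of $(2+\gamma)(\rho+\ln\omega)$. For a constant privacy factor this requires $\omega=e^{O(\rho)}$, so the sample complexity remains of order $H_0$. To our knowledge, no earlier algorithm with a constant privacy factor improves on the order of $H_0$.

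We answer the question of Liu and Talwar for the Max-Bandit model. The two approaches of [6] turn out to be the endpoints of a single trade-off, described by
$$H_b(\Theta)=\sum_{k=1}^K\frac{1}{G(\epsilon)^{1-b}\,G(\Theta_k)^{b}},\qquad 0\le b\le1. \tag{1}$$
For every tail bound, concave or not, an algorithm with privacy factor $2+2b$ needs about $H_b$ samples in the worst case over instances with the given gaps (Theorem 1). Any larger factor suffices to attain $H_b$, up to the square of an iterated logarithm (Theorem 2). In particular, the full benefit of adaptivity costs exactly twice the privacy of random search.

We then remove the assumption that $G$ is known. The natural tool is successive halving [10, 9], but paying separately for each of its rounds gives a privacy factor of order $\ln K$. We obtain a factor $O(\ln\ln K)$ with polylogarithmic overhead in samples, or a factor $O(\ln(2/\alpha))$ with a further overhead of $K^\alpha$ (Theorem 3).

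The model is defined in Section 2. Section 3 contains the lower bound and Section 4 the matching algorithm. Section 5 treats unknown tails. Section 6 returns to the comparison with the unified arm, and Section 7 concludes. One routine estimate is proved in the Appendix.

## 2 Model Definition

Items belong to a measurable space, and item $y$ has a real reward $v(y)$. An instance is a tuple $\nu=(P_1,\dots,P_K)$ of distributions on items. At each step the agent chooses an arm $k\in[K]$ and observes an independent item with law $P_k$. After an almost surely finite number $T$ of samples it returns either a pair $(k,y)$, where $y$ was drawn from arm $k$, or the symbol $\bot$. We write $V$ for the returned reward, with $V=-\infty$ for $\bot$.

Two distributions are *$\rho$-close* if $e^{-\rho}P\le P'\le e^{\rho}P$. Two instances are $\rho$-close if this holds for every arm. We fix $\rho\in(0,1]$ and a confidence parameter $\delta\in(0,1)$.

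**Definition 1.** An algorithm has *privacy factor* $c$ if its output distributions on any two $\rho$-close instances are $c\rho$-close.

Equivalently, the algorithm is $c\rho$-differentially private whenever its arms are $\rho$-differentially private mechanisms. This is the black-box model of [13], in which only the output is released. Privacy is required on all instances, including those that violate the assumption below.

Let $\bar F_k(x)=P_k(v>x)$. Let $\mu_k^*$ be the essential supremum of the reward of arm $k$, and let $\mu^*=\max_k\mu^*_k$. We fix a continuous nondecreasing function $G:(0,\epsilon_0]\to(0,1]$ and an accuracy $\epsilon\in(0,\epsilon_0]$, and we write $p=G(\epsilon)$.

**Assumption 1** ([6])**.** For every $k$, the value $\mu_k^*$ is finite and $\bar F_k(\mu_k^*-x)\ge G(x)$ for $0<x\le\epsilon_0$.

The truncated gaps are $\Theta_k=\min\{\max(\epsilon,\mu^*-\mu_k^*),\epsilon_0\}$.

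Our lower bound uses instances that satisfy Assumption 1. For the upper bounds we want a weaker hypothesis, since a private score often has unbounded noise. We state them in terms of the quantiles
$$\mu_k(\xi)=\inf\{x:\bar F_k(x)\le \xi\}\le\mu_k^* .$$
By right-continuity, $\bar F_k(x)\le\xi$ if and only if $x\ge\mu_k(\xi)$.

## 3 A Lower Bound

**Theorem 1.** *Let $c\ge2$ and $b=\min\{1,c/2-1\}$. Let $\Delta_1,\dots,\Delta_K\in[\epsilon,\epsilon_0]$ satisfy $G(\Delta_k)\le1/4$. There is a finite family of instances satisfying Assumption 1, in each of which one arm is optimal and every other arm $k$ has gap $\Delta_k$, with the following property. If an algorithm has privacy factor $c$ and satisfies $\mathbb P(V>\mu^*-\epsilon,\ T\le N)\ge1/2$ on every instance of the family, then*
$$N\ \ge\ \max\left\{\frac1{2G(\epsilon)},\ \frac{H_b(\Delta)}{C(1+\ln K)}\right\},$$
*where $C$ is an absolute constant.*

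The proof is a packing argument, in the spirit of [8, 13]. A fast algorithm does not notice when a few suboptimal arms are given a small chance of producing good items. It also does not notice when a hidden class of the optimal arm's best items is made more likely. Its output therefore reveals both the optimal arm and the hidden class. Each of these two pieces of information uses up a factor of 2, which is why the threshold is 4.

*Proof of Theorem 1.* Order the arms so that $\Delta_1\le\dots\le\Delta_K$. Let $h_k$ be the $k$-th term of $H_b(\Delta)$, and choose $n$ to maximize $nh_n$. Then $h_k\le nh_n/k$, so $H_b(\Delta)\le(1+\ln K)\,nh_n$. Put
$$g=G(\Delta_n),\qquad \Lambda=g/p,\qquad D=\lceil\Lambda\rceil,\qquad B=\lceil16(K/p)^2\rceil,$$
so that $h_n=\Lambda^{-b}/p$.

*The instances.* There are $BD$ *top* items $(a,d)\in[B]\times[D]$, each with reward $0$. There is one *middle* item, with reward $-\epsilon$. For each $k$ there is a *low* item, with reward $-\Delta_k$. For $i\in[n]$, define $\nu^i$ as follows.

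- Every arm $k\ne i$ always produces its low item.
- Arm $i$ produces a uniformly random top item with probability $p$, the middle item with probability $g$, and its low item otherwise.

The value $\bar F_i(-x)$ is $p$ for $0<x\le\epsilon$, is $p+g$ for $\epsilon<x\le\Delta_i$, and is $1$ for $x>\Delta_i$. Hence Assumption 1 holds. Success on $\nu^i$ means returning a top item of arm $i$, which gives $N\ge1/(2p)$.

It remains to prove $N\ge nh_n/C$, and we may assume $N\le K/p$. Let $N_k$ be the number of samples from arm $k$ among the first $N$ samples.

*The case $c>4$.* Consider the instance in which all arms produce only low items. There, some $i\in[n]$ has $\mathbb E N_i\le N/n$. By coupling the two runs, the probability under $\nu^i$ of seeing an item that is not low within $N$ samples is at most $2gN/n$. Hence $N\ge n/(4g)=nh_n/4$.

From now on $c\le4$. Let $j=\lceil10^4\Lambda^b\rceil$. We show that $N\ge n/(8pj)$, which suffices. For $j>n$ this follows from $N\ge1/(2p)$, so let $j\le n$. Choose a uniformly random $j$-subset $J$ of $[n]$, a uniformly random $i\in J$, and an independent uniformly random function $\phi:[B]\to[D]$.

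*Step 1: changing the suboptimal arms.* Obtain $\nu^{i,J}$ from $\nu^i$ by letting each arm of $J\setminus\{i\}$ produce a uniform top item with probability $p$, the middle item with probability $p$, and its low item otherwise. Each sample from such an arm changes with probability $2p$. So under $\nu^{i,J}$ the algorithm returns a top item of arm $i$ within $N$ samples with probability at least
$$\frac12-2p\sum_{k\in J\setminus\{i\}}\mathbb E_{\nu^i}N_k .$$
Given $i$, any other arm belongs to $J$ with probability at most $j/n$. The average of this bound is therefore at least $1/2-2pNj/n$.

*Step 2: changing the top items.* Obtain $\nu^{i,J,\phi}$ from $\nu^{i,J}$ by changing how arm $i$ chooses a top item $(a,d)$. It draws $a$ uniformly and tosses a fair coin. On heads it sets $d=\phi(a)$, and on tails it draws $d$ uniformly.

Generate the first $\lfloor N\rfloor$ top items of arm $i$ in advance. Their first coordinates are distinct except with probability $N^2/(2B)\le1/32$. Given distinct first coordinates, and averaging over $\phi$, the second coordinates are independent, uniform, and independent of the coins. So, outside an event of probability $1/32$, the run can be coupled with a run on $\nu^{i,J}$ in which the coins are independent of everything the algorithm sees.

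Let $\mathcal M_{i,\phi}=\{(i,(a,\phi(a))):a\in[B]\}$. A top item of arm $i$ whose coin shows heads gives an output in this set. Therefore
$$\mathbb E_{J,i,\phi}\ \mathbb P_{\nu^{i,J,\phi}}(\text{output}\in\mathcal M_{i,\phi})\ \ge\ \frac14-\frac{pNj}{n}-\frac1{32}. \tag{2}$$

*Step 3: a common center.* In the instance $\bar\nu^J$, every arm of $J$ produces a uniform top item with probability $p\sqrt\Lambda$, the middle item with probability $p\sqrt\Lambda$, and its low item otherwise. The other arms produce only low items. This instance depends on neither $i$ nor $\phi$, so for each $J$,
$$\mathbb E_{i,\phi}\ \mathbb P_{\bar\nu^J}(\text{output}\in\mathcal M_{i,\phi})\le\frac1{jD}. \tag{3}$$

For an arm of $J$, divide the probability of a top or middle item under $\nu^{i,J,\phi}$ by its probability under $\bar\nu^J$. The ratio is one of
$$\frac1{\sqrt\Lambda},\qquad\sqrt\Lambda,\qquad\frac1{2\sqrt\Lambda},\qquad\frac{1+D}{2\sqrt\Lambda},$$
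so it lies between $1/(2\sqrt\Lambda)$ and $2\sqrt\Lambda$. Interpolate these probabilities geometrically in $\lceil\ln(2\sqrt\Lambda)/\rho\rceil$ steps, giving the remaining mass to the low item. Each step changes them by a factor of at most $e^\rho$.

The mass outside the low item is at most $1/2$ at both ends, and hence throughout by the inequality of arithmetic and geometric means. So each step changes the mass of the low item by a factor of at most $2-e^{-\rho}\le e^\rho$. Consecutive instances are thus $\rho$-close.

By Definition 1, output probabilities at the two ends differ by a factor of at most $(2e\sqrt\Lambda)^c$. With (3), the left side of (2) is at most
$$\frac{(2e)^4\Lambda^{c/2}}{jD}\le\frac{(2e)^4\Lambda^b}{j}\le\frac3{32}.$$
Hence $pNj/n\ge1/8$. ∎

## 4 Algorithm

Both of our algorithms are instances of one selection scheme, which we analyze first.

### 4.1 Capped Selection

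The scheme has parameters $b,\gamma>0$, and we put
$$z_0=(\delta/3)^{1/\gamma},\qquad M=4z_0^{-b}\ln(3/\delta).$$
It uses a finite set of *types*. Type $i$ has an arm $k(i)$, a size $h_i>0$, and a random *cap* $\Gamma_i\in[-\infty,\infty]$. Only the law of the cap may depend on the instance.

1. Draw $Z\in(0,1]$ with $\mathbb P(Z\le z)=z^\gamma$.
2. For each type, open a Poisson$(MZ^b)$ number of *episodes*.
3. An episode of type $i$ draws a copy of $\Gamma_i$ and a *harvest* of Poisson$(h_iZ)$ fresh items from arm $k(i)$. If the harvest is empty, the episode is void. Otherwise its *champion* $y$ is the harvested item of largest reward, and its *score* is $\min\{\Gamma_i,v(y)\}$.
4. Return the arm and champion of the non-void episode with the largest score, or $\bot$ if there is none.

Given $Z$, all draws are independent. Items and episodes carry independent uniform tags in $[0,1]$, and ties go to the larger tag.

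The hidden scale $Z$ is taken from Cohen et al. [5]. Representing an adaptive search as a maximum of capped values goes back to the analysis of Pandora's box in [11]. The point here is that $Z$ enters with two different exponents, one for the harvests and one for the caps.

**Lemma 1.** *Let $\tau>0$, and run the scheme on two $\tau$-close instances, with caps $\Gamma_i$ and $\Gamma_i'$. Suppose that for every type and every set $I$ of the form $(x,\infty]$ or $[x,\infty]$,*
$$e^{-b\tau}\,\mathbb P(\Gamma_i\in I)\le\mathbb P(\Gamma'_i\in I)\le e^{b\tau}\,\mathbb P(\Gamma_i\in I). \tag{4}$$
*Then the two outputs are $(2+2b+\gamma)\tau$-close.*

*Proof.* The law of the number of non-void episodes does not depend on the instance, so neither does the probability of $\bot$.

A fresh item from arm $k$ beats reward $x$ and tag $w$ with probability
$$Q_k(x,w)=wP_k(v>x)+(1-w)P_k(v\ge x).$$
Given $Z=z$, the number of non-void episodes that beat score $x$ and tag $w$ is Poisson with mean
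$$W_z(x,w)=Mz^b\sum_i\Big[w\,\mathbb P(\Gamma_i>x)\big(1-e^{-h_izP_{k(i)}(v>x)}\big)+(1-w)\,\mathbb P(\Gamma_i\ge x)\big(1-e^{-h_izP_{k(i)}(v\ge x)}\big)\Big].$$

The Mecke formula [12, Chapter 4] states that $\mathbb E\sum_{x\in\Xi}f(x,\Xi\setminus\{x\})=\int\mathbb Ef(x,\Xi)\,m(dx)$ for a Poisson process $\Xi$ of intensity $m$ and $f\ge0$. Apply it to the episodes and then to the harvest. The probability that the winner has type $i$ and a champion in a set $\mathcal B$ is
$$\gamma Mh_i\int_0^1z^{\gamma+b}\int_{\mathcal B}\psi_z(y)\,\chi_z(y)\,P_{k(i)}(dy)\,dz, \tag{5}$$
where
$$\psi_z(y)=\int_0^1e^{-h_izQ_{k(i)}(v(y),w)}dw,\qquad\chi_z(y)=\mathbb E\int_0^1e^{-W_z(\min\{\Gamma_i,v(y)\},w)}dw .$$

Use primes for the second instance, and put $z'=e^{-\tau}z$. Since $z'P'_k\le zP_k$, we have $\psi'_{z'}\ge\psi_z$. Together with the upper bound in (4), the same inequality gives $W'_{z'}\le W_z$. The integral in $\chi_z$ is a nonnegative nondecreasing function of the cap, so the lower bound in (4) gives $\chi'_{z'}\ge e^{-b\tau}\chi_z$. Finally, $P'_k\ge e^{-\tau}P_k$ and
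$$(z')^{\gamma+b}dz'=e^{-(1+b+\gamma)\tau}z^{\gamma+b}dz .$$
Restricting the primed version of (5) to $z'\le e^{-\tau}$ shows that it is at least $e^{-(2+2b+\gamma)\tau}$ times (5). Sum over types, and then exchange the two instances. ∎

### 4.2 The Private Max-CB Algorithm

The cap will be an upper confidence bound on the maximum of an arm, as in the Max-CB algorithm of [6]. It is computed from tests at many scales. The sizes of all tests in an episode are multiplied by one heavy-tailed variable, so that privacy is paid once for all scales. Define
$$R=\lfloor\log_2(G(\epsilon_0)/p)\rfloor,\qquad L=\ln(2R+4),\qquad x_r=\min\{x\in[\epsilon,\epsilon_0]:G(x)\ge2^rp\}\quad(1\le r\le R).$$

**Algorithm 1** (Private Max-CB). Input: $G,\epsilon,\delta,b,\gamma$.

1. Open episodes as in Section 4.1, with one type for each arm and common size $h=1/(pz_0)$.
2. Give each episode an independent *patience* $S$, with $\mathbb P(S\ge s)=s^{-b}$ for $s\ge1$.
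3. The episode has a test for each $r\in\{1,\dots,R\}$ with $2^r>S$. Test $r$ takes Poisson$(LS/(2^rp))$ fresh samples from its arm and records their largest reward $Y_r$. The cap is $\Gamma=\min_r(Y_r+x_r-\epsilon)$. Here $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.
4. An episode performs its tests in decreasing order of $r$, and then its harvest. Its *index* is the minimum of $Y_r+x_r-\epsilon$ over the tests performed so far, and becomes its score after the harvest.
5. Consider the episode with the largest index, breaking ties by tags. If it has been harvested, return its arm and champion. Otherwise perform its next step, discard it if it proves void, and repeat. Return $\bot$ if no episode remains.

Indices decrease to the scores, so the output is exactly that of capped selection.

**Theorem 2.** *Let $b,\gamma>0$ with $b\ne1$. Algorithm 1 has privacy factor $2+2b+\gamma$. Suppose that some arm $i$ and some $m\in\mathbb R$ satisfy*
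$$\bar F_i(m-x)\ge G(x)\qquad\text{for all }x\in[\epsilon,\epsilon_0], \tag{6}$$
*and let $\Theta'_k=\min\{\max(\epsilon,m-\mu_k(p)),\epsilon_0\}$. Then, with probability at least $1-\delta$,*
$$V>m-\epsilon\qquad\text{and}\qquad T\le C_{b,\gamma,\delta}\,L^2\,H_{\min(b,1)}(\Theta'),$$
*where $C_{b,\gamma,\delta}=40\,\frac{\max(1,b)}{|1-b|}\,(3/\delta)^{1+(1+b)/\gamma}\ln(3/\delta)$.*

Under Assumption 1, condition (6) holds with $m=\mu^*$, and $\Theta'_k\ge\Theta_k$. Moreover $L$ is of order $\ln\ln(1/p)$ at most, as $p\to0$. So a privacy factor $c$ permits every exponent $b\le1$ below $c/2-1$, which matches Theorem 1. As in [13, 5], the dependence on $1/\delta$ is polynomial. The bound on $T$ holds with high probability, whereas that of [6] holds in expectation. Theorem 1 uses the same criterion as Theorem 2.

*Proof of Theorem 2.* *Privacy.* Fix two $\rho$-close instances, an arm $k$ and a set $I$ as in (4). Let $\pi(s)=\mathbb P(\Gamma\in I\mid S=s)$. Compare patience $s$ in the first instance with patience $e^\rho s$ in the second. The second episode performs a subset of the tests of the first. Since $e^\rho sP'_k\ge sP_k$, each of its Poisson samples can be coupled to contain the corresponding sample of the first. Hence $\pi'(e^\rho s)\ge\pi(s)$, and
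$$\mathbb P(\Gamma'\in I)\ge\int_{e^\rho}^\infty\pi'(s)\,bs^{-b-1}ds=e^{-b\rho}\int_1^\infty\pi'(e^\rho s)\,bs^{-b-1}ds\ge e^{-b\rho}\,\mathbb P(\Gamma\in I).$$
By symmetry (4) holds with $\tau=\rho$, and Lemma 1 applies.

*Correctness.* We have $\mathbb P(Z<z_0)=\delta/3$. Suppose $Z\ge z_0$, and consider an episode of arm $i$. By (6), each test has $Y_r\le m-x_r$ with probability at most $e^{-L}$. So the cap exceeds $m-\epsilon$ with probability at least $1-Re^{-L}\ge1/2$. Independently, the harvest contains a reward above $m-\epsilon$ with probability at least $1-e^{-1}\ge1/2$.

The number of episodes with score above $m-\epsilon$ is therefore Poisson with mean at least $Mz_0^b/4=\ln(3/\delta)$. The event $\mathcal E$ that such an episode exists has probability at least $1-2\delta/3$, and on it $V>m-\epsilon$.

*Sample complexity.* On $\mathcal E$, only episodes with index above $m-\epsilon$ are advanced. So on this event $T\le T^*$, where $T^*$ counts the samples used if every episode is run until it ends or its index is at most $m-\epsilon$.

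Consider an episode of arm $k$ with patience $S$. Put $r_k=\lfloor\log_2(G(\Theta_k')/p)\rfloor$ and $\theta=\min\{1,S2^{-r_k}\}$. By summing geometric series, the tests with $r\ge r_k$ have expected total size at most $2L\theta/p$. The remaining tests and the harvest have expected total size at most $2L/p+h$.

These remaining steps are reached with probability at most $L\theta$. This is trivial if $2^{r_k}\le S$. Otherwise $r_k\ge1$, and test $r_k$ belongs to the episode. Also $\Theta'_k>\epsilon$, so $x_{r_k}\le\Theta'_k\le m-\mu_k(p)$ and $\bar F_k(m-x_{r_k})\le p$. Hence $\mathbb P(Y_{r_k}>m-x_{r_k})\le LS2^{-r_k}=L\theta$.

Since $h\ge1/p$ and $L\ge1$, the expected cost of the episode given $S$ is at most $5L^2h\theta$. Furthermore,
$$\mathbb E\theta=2^{-r_k}\Big(1+\int_1^{2^{r_k}}s^{-b}ds\Big)\le\frac{\max(1,b)}{|1-b|}\,2^{-r_k\min(b,1)},\qquad 2^{-r_k}\le\frac{2p}{G(\Theta'_k)}.$$
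Each arm has at most $M$ episodes in expectation. Summing over the arms gives $\mathbb ET^*\le(\delta/3)\,C_{b,\gamma,\delta}L^2H_{\min(b,1)}(\Theta')$, and Markov's inequality completes the proof. ∎

## 5 Unknown Tails

Without a tail bound no algorithm can certify that its item is nearly optimal, so we give the algorithm a budget parameter $N\ge K$. Let $K\ge3$, and put
$$\sigma=\lceil\ln K\rceil,\qquad n=6e\sigma N/\delta,\qquad\bar\mu_k=\mu_k\big(1/(en)\big).$$
We measure the difficulty of exceeding a reward $x$ by means of arm $i$ by
$$H(i,x)=\sum_{k=1}^K\frac1{\bar F_i(\min\{x,\bar\mu_k\})}.$$
If $i$ is optimal, then $H(i,\mu^*-\epsilon)\le H_1(\Theta)$ for every $G$ satisfying Assumption 1 and every $\epsilon\le\epsilon_0$.

**Theorem 3.** *Let $1/\ln K\le\alpha\le1$. Algorithm 2 below has privacy factor at most $76+18\ln(2/\alpha)$. On every instance,*
$$\mathbb ET\le C\,K^\alpha N\,\frac{\ln^6(K/(\rho\delta))}{(\rho\delta)^2},$$
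*where $C$ is an absolute constant. For every $i$ and $x$ with $H(i,x)\le N$, it satisfies $\mathbb P(V>x)\ge1-\delta$.*

For $\alpha=1/\ln K$ we have $K^\alpha=e$, and the privacy factor is $O(\ln\ln K)$. The algorithm receives neither $G$ nor $\epsilon$, and it uses rewards only through comparisons.

The difficulty is that arms must now be eliminated by other arms. A small change in the instance may let an arm survive, this arm may eliminate a second one, and that may save a third. We control such chains by running the elimination at every level of leniency $u\ge0$. In round $s$, a candidate at level $u$ is compared with opponents at the reflected level $U_s-u$. Raising $u$ then helps the candidate and weakens its opponents, so one shift of $u$ absorbs a perturbation in all rounds at once.

### 5.1 Algorithm

Set $s_0=\lceil\alpha\ln K\rceil$ and
$$\kappa=3+\ln\frac\sigma{s_0},\qquad\lambda=2\kappa+2,\qquad b=3\lambda,\qquad\gamma=1+b,\qquad c_0=2+2b+\gamma,$$
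$$\eta=\frac{\delta\rho}6e^{-c_0\sigma},\qquad j=\Big\lceil\frac{C_0}{\rho^2}\ln\frac K{\rho\eta}\Big\rceil,\qquad t_s=ne^{-s},\qquad U_s=\frac s{3+\ln(\sigma/s)}\quad(0<s\le\sigma).$$
Here $C_0$ is the absolute constant of Lemma 2. Note that $t_\sigma\ge1$, that $U_s\le s/3$, and that $U_s$ increases with $s$.

Each arm has a *stream* of independent samples, which is separate from the harvests and is read only as far as needed. For a *depth* $t\in[t_\sigma,n]$, let $q_k(t)$ be the $j$-th largest reward among the first $\lceil jt\rceil$ samples of stream $k$. It is nondecreasing in $t$.

For each round $s=\sigma-1,\dots,s_0$, draw a *pilot set* $\Pi_s$ that contains each arm independently with probability $e^{-s}$. For $u\ge0$ let $A_\sigma(u)=[K]$, and define $A_s(u)$ for $s=\sigma-1,\dots,0$ as follows. If $s<s_0$ or $u>U_s$, then $A_s(u)=A_{s+1}(u)$. Otherwise $A_s(u)$ consists of those $k\in A_{s+1}(u)$ for which, in the lexicographic order,
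$$\big(q_k(t_se^u),k\big)\ \ge\ \big(q_l(t_se^{U_s-u}),l\big)\qquad\text{for all }l\in\Pi_s\cap A_{s+1}(U_s-u). \tag{7}$$
To *check* whether $k\in A_s(u)$, perform these tests from round $\sigma-1$ downward and stop at the first failure.

**Algorithm 2** (Reflected Elimination). Input: $N,\rho,\delta,\alpha$.

1. For $s=\sigma-1,\dots,s_0$ and each $l\in\Pi_s$, check whether $l\in A_{s+1}(U_s)$. If so, read stream $l$ to depth $t_se^{U_s}$.
2. Open episodes as in Section 4.1, with types $(k,s)$ for $k\in[K]$ and $0\le s<\sigma$. Type $(k,s)$ has arm $k$ and size $t_s/z_0$.
3. Each episode draws an independent exponential variable $u$ of rate $\lambda$ and checks whether $k\in A_{s+1}(u)$. Its cap is $+\infty$ if so, and $-\infty$ otherwise.
4. Harvest the episodes with cap $+\infty$. If none of them is non-void, harvest the others in decreasing order of tags until one is. Return the output of capped selection.

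### 5.2 Analysis

Call the streams *regular* if, for all $k$, all $t\in[t_\sigma,n]$ and all $x$,
$$\bar F_k(x)\ge e^\rho/t\ \Longrightarrow\ q_k(t)>x\ \Longrightarrow\ \bar F_k(x)>e^{-\rho}/t. \tag{8}$$

**Lemma 2.** *If $C_0$ is a large enough absolute constant, the streams are regular with probability at least $1-\eta$.*

The proof is in the Appendix. The next lemma shows that perturbations do not accumulate over the rounds.

**Lemma 3.** *Let $d\ge0$. Suppose two collections of streams satisfy $q'_k(e^dt)\ge q_k(t)$ and $q_k(e^dt)\ge q'_k(t)$ whenever both depths lie in $[t_\sigma,n]$. Then, with the same pilot sets, for all $s$ and $u$,*
$$A_s(u)\subseteq A'_s(u+d)\qquad\text{and}\qquad A'_s(u)\subseteq A_s(u+d).$$

*Proof.* We prove both inclusions by downward induction on $s$. The case $s=\sigma$ is trivial, and by symmetry it suffices to derive the first inclusion. Let $k\in A_s(u)$. By induction $k\in A'_{s+1}(u+d)$, which is enough if $s<s_0$ or $u+d>U_s$. Otherwise take $l\in\Pi_s\cap A'_{s+1}(U_s-u-d)$. By induction $l\in A_{s+1}(U_s-u)$. So (7) gives
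$$\big(q'_k(t_se^{u+d}),k\big)\ge\big(q_k(t_se^u),k\big)\ge\big(q_l(t_se^{U_s-u}),l\big)\ge\big(q'_l(t_se^{U_s-u-d}),l\big).$$
Hence $k\in A'_s(u+d)$. ∎

Taking $q'=q$ shows that $A_s(u)$ increases with $u$. Every opponent in round $s$ therefore lies in $A_{s+1}(U_s)$. The tests that decide its membership at lower levels use depths of at most $t_se^{U_s}$. So, by induction over the rounds, Step 1 determines the right side of (7) for every $u$. Afterwards, checking an arm reads only that arm's stream.

**Lemma 4.** *Fix the streams, and take expectations over the pilot sets. For $0\le r\le\sigma$, $u\ge0$ and $s_0\le s<\sigma$,*
$$\mathbb E|A_r(u)|\le e^{r+s_0+2\kappa u},\qquad\mathbb E|A_r(U_s)|\le e^{\max\{r,\ 2s-U_s+1\}}. \tag{9}$$

*Proof.* We first claim that $\mathbb E|A_a(u)|\le e^a$ if $a=\sigma$, or if $s_0\le a<\sigma$ and $2u\le U_a$. The first case is clear. In the second, $u\le U_a-u$, so $A_{a+1}(u)\subseteq A_{a+1}(U_a-u)$ and $q_l(t_ae^{u})\le q_l(t_ae^{U_a-u})$. List $A_{a+1}(u)$ in decreasing order of $(q_k(t_ae^u),k)$. By (7), every arm after the first member of $\Pi_a$ is eliminated. Since $\Pi_a$ is independent of the list, the number of survivors is dominated by a geometric variable of mean $e^a$. This proves the claim.

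Recall that $A_r(u)\subseteq A_a(u)$ for $a\ge r$. For the first bound take $a=\min\{\sigma,\max(r,s_0,\lceil2\kappa u\rceil)\}$. If $a<\sigma$, then $U_a\ge a/\kappa\ge2u$, so the claim applies. Also $a\le r+s_0+2\kappa u$, because $s_0\ge1$.

For the second bound, let $\kappa_s=3+\ln(\sigma/s)$ and $s'=2s-U_s=s(2-1/\kappa_s)\ge5s/3$. If $s'\le\sigma$, then $\ln(5/3)>1/2$ gives
$$U_{s'}\ge\frac{s(2-1/\kappa_s)}{\kappa_s-1/2}=2U_s .$$
So the claim applies with $u=U_s$ and $a=\min\{\sigma,\max(r,\lceil s'\rceil)\}$. ∎

*Proof of Theorem 3.* *Privacy.* Fix $\rho$-close instances $\nu,\nu'$, and condition on the pilot sets, whose law does not depend on the instance. Given the streams as well, the output is that of capped selection.

Suppose the streams $\omega$ for $\nu$ and $\omega'$ for $\nu'$ are both regular. By (8), $q_k(t)>x$ implies $\bar F'_k(x)>e^{-2\rho}/t$, which implies $q'_k(e^{3\rho}t)>x$. By symmetry, Lemma 3 applies with $d=3\rho$. Since $u$ is exponential,
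$$\mathbb P\big(k\in A'_{s+1}(u)\big)\ge\mathbb P\big(u\ge d,\ k\in A_{s+1}(u-d)\big)=e^{-\lambda d}\,\mathbb P\big(k\in A_{s+1}(u)\big).$$
This and the symmetric inequality give (4) with $\tau=\rho$. By Lemma 1, the conditional outputs are $c_0\rho$-close.

For arbitrary streams, the inclusions of Lemma 3 hold with $d=\sigma$, since no arm is eliminated at a level $u\ge\sigma$. Lemma 1 with $\tau=\sigma$ shows that the conditional outputs are always $c_0\sigma$-close. So, for any output event $\mathcal B$ and any regular $\omega'$,
$$\mathbb P_\nu(\mathcal B)\le(e^{c_0\rho}+\eta e^{c_0\sigma})\,\mathbb P_{\nu'}(\mathcal B\mid\omega').$$
Integrating over regular $\omega'$ gives
$$\mathbb P_\nu(\mathcal B)\le e^{c_0\rho}\,\frac{1+\rho/6}{1-\rho/6}\,\mathbb P_{\nu'}(\mathcal B)\le e^{(c_0+1)\rho}\,\mathbb P_{\nu'}(\mathcal B).$$
Finally, $c_0+1=76+18\ln(\sigma/s_0)$ and $\sigma/s_0\le2/\alpha$.

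*Correctness.* Let $H(i,x)\le N$. If $\bar\mu_i\le x$, the $i$-th term of $H(i,x)$ would be at least $en>N$. Hence $x<\bar\mu_i$ and $\bar F_i(x)\ge1/N$. Let $s^*$ be the largest $s\in\{0,\dots,\sigma-1\}$ with $t_s\bar F_i(x)\ge e$. It exists because $n\ge eN$.

Suppose the streams are regular. By (8), $q_l(t)\le\bar\mu_l$ for every arm and depth. If $l$ eliminates $i$ in a round $s>s^*$, at any level, then $q_i(t_s)\le\bar\mu_l$, so (8) gives $\bar F_i(\bar\mu_l)<e/t_s$. We also have $\bar F_i(x)<e/t_s$. The $l$-th term of $H(i,x)$ thus exceeds $t_s/e$.

At most $eN/t_s$ arms have such a term, and $\Pi_s$ contains one of them with probability at most $eN/n=\delta/(6\sigma)$. So, with probability at least $1-\eta-\delta/6$, we have $i\in A_{s^*+1}(u)$ for all $u$.

In that case every episode of type $(i,s^*)$ has cap $+\infty$. Given $Z\ge z_0$, each of them harvests a reward above $x$ with probability at least $1/2$. As in Theorem 2, the probability that none does is at most $2\delta/3$. Since $\eta\le\delta/6$, we get $\mathbb P(V>x)\ge1-\delta$.

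*Sample complexity.* At level $u$, round $r$ reads at most $2jt_re^u$ samples of an arm, and only if that arm lies in $A_{r+1}(u)$. The set $\Pi_s$ is independent of $A_{r+1}(U_s)$ for $r\ge s$. By the second bound in (9), round $s$ of Step 1 has expected cost at most
$$2je^{-s}\sum_{r=s}^{\sigma-1}t_re^{U_s}\,\mathbb E|A_{r+1}(U_s)|\le2jn\sum_{r=s}^{\sigma-1}e^{\max\{U_s-s+1,\ s-r+1\}}\le2ejn\sigma .$$

By the first bound in (9), $t_r\,\mathbb E|A_{r+1}(u)|\le ne^{1+s_0+2\kappa u}$ for each $r$ and $u$. For a fixed $s$, the checks for all types $(k,s)$, together with their harvests of cap $+\infty$, thus have expected cost at most
$$M(2j\sigma+1/z_0)\,ne^{1+s_0}\,\mathbb Ee^{(2\kappa+1)u}=M(2j\sigma+1/z_0)\,ne^{1+s_0}\lambda .$$
At most one harvest with cap $-\infty$ is nonempty, and its expected size is at most $1+n/z_0$.

Since $M/z_0=(12/\delta)\ln(3/\delta)$, summing over $s$ gives
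$$\mathbb ET=O\big(\delta^{-1}\ln(3/\delta)\,\lambda j\,\sigma^2e^{s_0}n\big).$$
Let $\ell=\ln(K/(\rho\delta))$. Then $\sigma=O(\ell)$ and $\kappa^2=O(\ell)$, so $\lambda j=O(\ell^2/\rho^2)$. Also $e^{s_0}\le eK^\alpha$ and $n=O(\ell N/\delta)$. The stated bound follows. ∎

## 6 Comparison with the Unified-Arm Model

Theorems 1 and 2 show when a private algorithm gains from distinguishing the arms. We revisit the two extreme cases of [6].

*Case 1: one optimal arm.* Let all other arms have gap $\Delta\in[\epsilon,\epsilon_0]$, with $G(\Delta)\le1/4$, and put $\Lambda=G(\Delta)/G(\epsilon)$. For $2\le c\le4$, the gain $H_0/H_b$ over the unified arm has order
$$\min\{K,\ \Lambda^{c/2-1}\}.$$
At $c=2$ there is no gain, however poor the other arms are. For any $c<4$ and $K=\lceil\Lambda\rceil$, every algorithm exceeds $H_1$ by the polynomial factor $K^{2-c/2}$, up to a logarithm. For any $c>4$, Algorithm 1 is within $O(L^2)$ of $H_1$.

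**Example 1.** Take the parameters of the first example in [6]: $K=10^4$, $G(x)=0.01x$, $\Delta=0.8$ and $\epsilon=10^{-4}$. The quantity (1), without the constants and logarithms of the theorems, takes the following values.

| Privacy factor $c$ | Exponent $b$ | $H_b(\Theta)$ |
|---|---|---|
| 2 | 0 | $1.0\times10^{10}$ |
| 3 | 1/2 | $1.1\times10^{8}$ |
| 4 | 1 | $2.2\times10^{6}$ |

*Case 2: many optimal arms.* If a constant fraction of the arms are within $\epsilon$ of optimal, then $H_b$ has the order of $H_0$ for every $b$. The unified arm is then optimal up to a logarithmic factor, and a larger privacy factor does not improve the dependence on $K$ and $\epsilon$.

## 7 Conclusion

We have determined the trade-off between privacy and sample complexity in the Max $K$-Armed Bandit problem with a known tail bound. As the privacy factor grows from 2 to 4, the cost of each arm moves geometrically from its unified-arm value to its multi-armed value. Without a tail bound, a privacy factor of $O(\ln\ln K)$ suffices to attain the multi-armed bound up to polylogarithmic factors.

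We do not know whether the factor $\ln\ln K$ is necessary. It also remains open whether the threshold is still 4 when the number of samples is bounded in expectation, and what the trade-off is under Rényi differential privacy.

## References

[1] A. R. Balef, C. Vernade and K. Eggensperger. Put CASH on bandits: a max K-armed problem for automated machine learning. 2025.

[2] A. Carpentier and M. Valko. Extreme bandits. NIPS, 2014.

[3] A. Chaturvedi, M. Henzinger and J. Upadhyay. Near-optimal generalized private testing. arXiv:2605.21601, 2026.

[4] V. Cicirello and S. Smith. The max k-armed bandit: a new model of exploration applied to search heuristic selection. AAAI, 2005.

[5] E. Cohen, X. Lyu, J. Nelson, T. Sarlós and U. Stemmer. Generalized private selection and testing with high confidence. ITCS, 2023.

[6] Y. David and N. Shimkin. The max K-armed bandit: PAC lower bounds and efficient algorithms. arXiv:1512.07650, 2015. Conference version in ICML, 2016.

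[7] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[8] M. Hardt and K. Talwar. On the geometry of differential privacy. STOC, 2010.

[9] K. Jamieson and A. Talwalkar. Non-stochastic best arm identification and hyperparameter optimization. AISTATS, 2016.

[10] Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.

[11] R. Kleinberg, B. Waggoner and E. G. Weyl. Descending price optimally coordinates search. EC, 2016.

[12] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[13] J. Liu and K. Talwar. Private selection from private candidates. STOC, 2019.

[14] N. Papernot and T. Steinke. Hyperparameter tuning with Rényi differential privacy. ICLR, 2022.

[15] M. Streeter and S. Smith. An asymptotically optimal algorithm for the max k-armed bandit problem. AAAI, 2006.

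[16] H. Wang, S. Gao, H. Zhang, W. J. Su and M. Shen. DP-HyPO: an adaptive private hyperparameter optimization framework. arXiv:2306.05734, 2023.

## 8 Appendix

### 8.1 Proof of Lemma 2

Represent the rewards in stream $k$ as $\mu_k(\xi_1),\mu_k(\xi_2),\dots$, where the $\xi_a$ are independent and uniform on $(0,1)$. Let $\xi(t)$ be the $j$-th smallest among the first $\lceil jt\rceil$ of these uniform variables. Then $q_k(t)>x$ if and only if $\xi(t)<\bar F_k(x)$. So (8) follows from
$$e^{-\rho}/t\le\xi(t)<e^{\rho}/t\qquad\text{for all }t\in[t_\sigma,n].$$
Since $\xi(t)$ is nonincreasing, it suffices to prove this with $\rho/2$ in place of $\rho$ on a grid that contains both endpoints and has consecutive ratios at most $e^{\rho/2}$. There is such a grid with at most $2\sigma/\rho+2$ points.

Fix a grid point $t$, and consider the first $\lceil jt\rceil$ variables. The upper bound fails only if fewer than $j$ of them are below $e^{\rho/2}/t$. This cannot happen if $e^{\rho/2}/t\ge1$, and otherwise their number is binomial with mean at least $je^{\rho/2}$. The lower bound fails only if at least $j$ of them are below $e^{-\rho/2}/t$. Their number is binomial with mean at most $(j+1)e^{-\rho/2}\le je^{-\rho/4}$, because $j\ge4/\rho$.

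By the Chernoff bounds, each failure has probability at most $e^{-j\rho^2/C_1}$ for an absolute constant $C_1$. A union bound over the arms and the grid gives a total of at most $2K(2\sigma/\rho+2)e^{-j\rho^2/C_1}$, which is at most $\eta$ when $C_0$ is large enough. ∎
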